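# Feedback Controls and Fixed Information Fields in Linear Stochastic Control in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-horizon linear systems with nonrandom matrices and an arbitrary linear information pattern are studied. The additive noise may have a discrete part and a part with a conditional density. The mean-square closure of the set of controls generated by measurable feedback laws is determined exactly: it is the set of feedback controls of a second linear pattern, computable by linear algebra. For noise with a density, this yields a rank test that is necessary and sufficient for the closure to be convex, and for it to be described by control-independent information fields. Some patterns that are not partially nested pass the test. When this noise also has second moments, another test decides whether one pattern is at least as good as another for all continuous costs. On a finite probability space, every feasible generalized linear-quadratic feedback problem reduces to one with fixed fields, even with random matrices and hard constraints. For rational data and explicitly listed scenarios, its infimum is computable in polynomial time.

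**Keywords:** stochastic control, stochastic programming, nonclassical information patterns, signaling, convexity, comparison of information structures.

## 1. Introduction

In stochastic control a decision is a function of observations, and the observations depend on earlier decisions. In stochastic programming a decision is a random variable measurable with respect to a field given in advance. The second description leads to convexity, duality and decomposition, as Rockafellar and Wets [1] showed for generalized linear-quadratic problems on finite probability spaces, with no nesting of the fields required. Replying to Bertsekas and Shreve [2], they argued that it is less restrictive than it looks, because the field generated by an observation can stay fixed while its distribution moves. They did not determine which feedback problems can be treated in this way.

The classical sufficient condition is the partial nestedness of Ho and Chu [3]. Witsenhausen's example [4] shows what can happen without it. Barty et al. [5] studied controls that leave the information unchanged. For linear controllers, convexity of the set of closed-loop maps is tied to quadratic invariance [6], [7]. Yüksel and Saldi [8] examined convexity in terms of laws and strategic measures, and Lin and Bitar [9] obtained lower bounds by enlarging a pattern to a partially nested one. It has also been known since Bismut [10] and Sandell and Athans [11] that a control observed without error can carry a message in its last digits at arbitrarily small cost. The information nominally available to a controller therefore need not be the information that determines the optimal value.

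Here we determine the latter exactly, for every linear pattern with nonrandom matrices and for a class of noises that includes all Gaussian and all discrete ones. The principal result, Theorem 3.5, says that a control is a limit of feedback controls if and only if each decision is a function of a certain enlarged list of observations. An elimination procedure, given in §2, computes the lists.

For noise with a density, §4 derives a necessary and sufficient rank condition for the reduction to fixed fields. With Gaussian noise, either the reduction gives the right value for all strictly convex quadratic costs, or it gives a wrong value for almost all of them. A comparison theorem for dynamic patterns, in the spirit of Blackwell [12], follows in §5. The finite probability spaces of [1] are treated in §6 by a separate and more elementary argument.

The approximation in §3 combines the idea of [10], [11] with the cancellation of known interference, due to Costa [13] and, for several senders, to Philosof et al. [14]. The converse uses changes of variables related to Witsenhausen's static reduction [15]. What appears to be new is that these two mechanisms are exact algebraic alternatives, so that between them they account for every pattern. Our results concern closures and infima. They do not solve the problems that remain nonconvex, and random matrices are allowed only in §6.

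## 2. Feedback Control Model

Decisions $u_\tau\in\mathbb R^{k_\tau}$, with $k_\tau\ge1$, are taken for $\tau=0,\dots,T$. The observation available for decision $\tau$ is

$$z_\tau=h_\tau+\sum_{\sigma<\tau}K_{\tau\sigma}u_\sigma\in\mathbb R^{m_\tau}.\tag{2.1}$$

The vectors $h_\tau$ are random and the matrices $K_{\tau\sigma}$ are not. We put $K_{\tau\sigma}=0$ for $\sigma\ge\tau$ and call (2.1) a *pattern*.

This form results from eliminating the states in a system $x_\tau=A_\tau x_{\tau-1}+B_\tau u_\tau+b_\tau$ with random $b_\tau$, when $z_\tau$ is any list of exact or noisy linear measurements of earlier states and controls. No memory is presupposed: whatever is remembered is listed again. Simultaneous decisions receive different indices.

For an index set $R$ we write $z_R=(z_\pi)_{\pi\in R}$, and likewise for other vectors and for stacked matrices. The field generated by a random vector $z$, completed by null sets, is $\mathcal F(z)$. An asterisk denotes the transpose.

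A *control* is a square-integrable random vector $u=(u_0,\dots,u_T)$. It is a *feedback control* if there are Borel laws $\varphi_\tau$ with $u_\tau=\varphi_\tau(z_\tau)$ a.s. for every $\tau$. The set of feedback controls is $\mathcal U\subset L^2$. Our problem is

$$(\mathcal P_{\rm fb})\qquad\text{minimize } f(u)\text{ over all }u\in\mathcal U\text{ with }u_\tau\in U_\tau\text{ a.s. for every }\tau.$$

Here $f$ is continuous on $L^2$, and each $U_\tau$ is a nonrandom closed convex set with nonempty interior. An example is the generalized linear-quadratic cost

$$f(u)=E\{p\cdot u+\tfrac12u\cdot Pu+\rho_{V,Q}(q-Du)\},\qquad \rho_{V,Q}(r)=\sup_{v\in V}\{r\cdot v-\tfrac12v\cdot Qv\}.$$

In this example $V$ is polyhedral, $P$ and $Q$ are symmetric positive semidefinite, $\rho_{V,Q}$ is finite, and only $p,q\in L^2$ are random.

In §§2–5 we make the following assumption on the noise.

**(N)** The sample point is $\omega=(\xi,w)\in\Omega=\mathbb R^d\times\mathbb R^n$, and $h_\tau=L_\tau\xi+H_\tau w$. For every $a\in\mathbb R^d$, the distribution of $a\cdot\xi$ is singular with respect to Lebesgue measure on $\mathbb R$. The probability $\Pr$ has a density with respect to $\lambda$, the product of the distribution of $\xi$ and Lebesgue measure on $\mathbb R^n$.

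Thus $w$ has a conditional density given $\xi$. The condition on $\xi$ holds if $\xi$ is discrete, or is carried by a set of Hausdorff dimension less than one. Either part may be absent ($d=0$ or $n=0$). Degenerate Gaussian noise is included, since the matrices $H_\tau$ are arbitrary.

For multipliers $y_\pi\in\mathbb R^{m_\pi}$ put $s_\sigma(y)=\sum_\pi K_{\pi\sigma}^*y_\pi$. From (2.1) we have the adjoint identity

$$\sum_\pi y_\pi\cdot z_\pi=\sum_\pi y_\pi\cdot h_\pi+\sum_\sigma s_\sigma(y)\cdot u_\sigma.\tag{2.2}$$

Let $Y(R)$ be the space of all $y$ that vanish outside $R$ and satisfy $\sum_\pi H_\pi^*y_\pi=0$. For such $y$, the variable $w$ drops out of the first sum on the right of (2.2). Borrowing a word from [10], we call a set $S\subset\{0,\dots,\tau-1\}$ *transparent to* $\tau$ if

$$S=\{\sigma\mid s_\sigma(y)\ne0\}\quad\text{for some }y\in Y(S\cup\{\tau\}).\tag{2.3}$$

In the opposite direction, we call $\sigma\in R$ *masked in* $R$ if there is a matrix $\Delta\in\mathbb R^{n\times k_\sigma}$ with

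$$H_\pi\Delta=K_{\pi\sigma}\quad\text{for all }\pi\in R.\tag{2.4}$$

To the observers in $R$, a change in $u_\sigma$ then looks like a change in $w$.

Let $N_\tau$ be the smallest set that contains $\tau$, and contains $\sigma$ whenever it contains some $\pi$ with $K_{\pi\sigma}\neq0$. It consists of $\tau$ and the decisions that can influence $z_\tau$, directly or through other decisions.

The *elimination procedure* for $\tau$ starts from $R_0=N_\tau$. As long as some $\sigma_j\ne\tau$ is masked in $R_{j-1}$, it sets $R_j=R_{j-1}\setminus\{\sigma_j\}$. We denote the final set $R_r$ by $M_\tau$. Finding all the sets $M_\tau$ requires at most $(T+1)^3$ solvability tests of the form (2.4).

**Proposition 2.1.** *The set $M_\tau\setminus\{\tau\}$ is the largest set transparent to $\tau$. In particular it does not depend on the order of elimination. Moreover,*

$$\pi\in R_j\ \Longrightarrow\ M_\pi\subset R_j\qquad(j=0,\dots,r).\tag{2.5}$$

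**Proof.** By the Fredholm alternative, $\sigma$ is masked in $R$ if and only if $s_\sigma$ vanishes on $Y(R)$. Hence $s_\sigma$ is a nonzero linear map on $Y(M_\tau)$ for each $\sigma\in M_\tau\setminus\{\tau\}$. Some $y\in Y(M_\tau)$ avoids all their kernels. For this $y$ we have $s_{\sigma_j}(y)=0$, because $Y(M_\tau)\subset Y(R_{j-1})$. We also have $s_\sigma(y)=0$ when $\sigma=\tau$ or $\sigma\notin N_\tau$, since then $K_{\pi\sigma}=0$ for all $\pi\in N_\tau$. So $M_\tau\setminus\{\tau\}$ is transparent.

Now let $\pi\in R_j$, and let $S$ be transparent to $\pi$ with multiplier $y$. Each $\sigma\in S$ has $K_{\kappa\sigma}\ne0$ for some later $\kappa\in S\cup\{\pi\}$. Downward induction therefore gives $S\subset R_0$. If $S\subset R_{i-1}$ with $i\le j$, then $y\in Y(R_{i-1})$, so $s_{\sigma_i}(y)=0$ and $S\subset R_i$. Thus $S\subset R_j$. The case $\pi=\tau$, $j=r$ proves maximality, and the choice $S=M_\pi\setminus\{\pi\}$ proves (2.5). □

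The *completed pattern* is the one in which decision $\tau$ is based on $\hat z_\tau=z_{M_\tau}$. It is again of the form (2.1). Its set of feedback controls is denoted by $\hat{\mathcal U}$.

## 3. Closure of the Feedback Controls

Our aim is to show that $\operatorname{cl}\mathcal U=\hat{\mathcal U}$. The first two propositions give the approximation. The next two show that no nonlinear scheme can achieve more.

**Proposition 3.1.** *Let $\zeta$ be a real random variable with singular distribution, and let $(J_i)_{i\in I}$ be a countable family of nonempty bounded open intervals. There are numbers $a_i\in J_i$ and pairwise disjoint Borel sets $D_F$, indexed by the finite sets $F\subset I$, such that almost surely*

$$\zeta+\sum_{i\in F}a_i\in D_F\quad\text{for all }F.$$

**Proof.** Let $Z$ be a Lebesgue-null Borel set carrying $\zeta$. By Fubini's theorem $\int\Pr(\zeta\in Z+t)\,dt=0$, so the integrand vanishes for almost every $t$.

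Draw the $a_i$ independently and uniformly from the $J_i$, and write $a_F=\sum_{i\in F}a_i$. For $F\ne F'$ the difference $a_{F'}-a_F$ has a density. There are countably many pairs, so some outcome of the drawing satisfies $\Pr(\zeta+a_F\in Z+a_{F'})=0$ for all $F\ne F'$. Fix that outcome and take
$$D_F=(Z+a_F)\setminus\bigcup_{F'\ne F}(Z+a_{F'}).\qquad\square$$

**Proposition 3.2.** *Let $\hat u\in\hat{\mathcal U}$ satisfy $\hat u_\tau\in U_\tau$ a.s. for all $\tau$. Then $\hat u$ is an $L^2$-limit of controls in $\mathcal U$ generated by bounded continuous laws with values in the sets $U_\tau$.*

**Proof.** *Step 1: truncation.* We may take the laws of $\hat u$ to have values in $U_\tau$. Fix $c_\tau\in\operatorname{int}U_\tau$ and a number $\beta>\max_\tau|c_\tau|$. Replace the value of the $\tau$th law by $c_\tau$ wherever its norm exceeds $\beta$. The new control equals $\hat u$ on the event $|\hat u|\le\beta$, and elsewhere its norm is at most $\sqrt{T+1}\,|\hat u|$. It therefore tends to $\hat u$ in $L^2$ as $\beta\to\infty$. We may thus suppose that every $U_\tau$ is compact. Convergence in probability then suffices.

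*Step 2: regularization.* Consider Borel laws with values in the sets $U_\tau$, for any pattern. Lusin's theorem, Tietze's theorem and projection onto $U_\tau$ give continuous laws, each agreeing with the old law at the old observation except with probability $\eta$. By induction on $\tau$, the old and new controls coincide outside an event of probability at most $(T+1)\eta$.

Next replace each continuous law $\varphi_\tau$ by $(1-\theta)\varphi_\tau+\theta c_\tau$. By induction on $\tau$, the controls converge pointwise as $\theta\downarrow0$. Hence, up to an arbitrarily small error, the laws are continuous with values in compact subsets of $\operatorname{int}U_\tau$.

*Step 3: one decision at a time.* Let $\mathcal U^t$ be the set of controls, with values in the sets $U_\tau$, for which decision $\tau$ uses $\hat z_\tau$ if $\tau<t$ and uses $z_\tau$ if $\tau\ge t$. We shall show that

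$$\mathcal U^{t+1}\subset\operatorname{cl}\mathcal U^t.\tag{3.1}$$

Since $\hat u\in\mathcal U^{T+1}$ and $\mathcal U^0\subset\mathcal U$, the proposition follows from (3.1) and a last application of Step 2.

Let $u\in\mathcal U^{t+1}$ have laws $\varphi_\tau$ as at the end of Step 2. Put $S=M_t\setminus\{t\}$, take $y$ as in (2.3), and write $s_\sigma=s_\sigma(y)$. By (2.2), every control satisfies

$$y_t\cdot z_t=\zeta+\sum_{\sigma\in S}(s_\sigma\cdot u_\sigma-y_\sigma\cdot z_\sigma),\qquad\zeta=\sum_\pi y_\pi\cdot L_\pi\xi.\tag{3.2}$$

The distribution of $\zeta$ is singular by (N).

Fix $\varepsilon>0$, and let $[\,\cdot\,]$ denote coordinatewise rounding down to multiples of $\varepsilon$. Apply Proposition 3.1 to the triples $i=(\sigma,q,l)$ with $\sigma\in S$, $q\in\varepsilon\mathbb Z^{m_\sigma}$ and $l\in\varepsilon\mathbb Z$, taking $J_i=(l,l+\varepsilon)$. For $\sigma\in S$ define a new law by

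$$v=\varphi_\sigma(\hat z_\sigma),\qquad e=s_\sigma\cdot v-y_\sigma\cdot z_\sigma,\qquad u_\sigma^\varepsilon=v+\big(a_{(\sigma,[z_\sigma],[e])}-e\big)\frac{s_\sigma}{|s_\sigma|^2}.$$

This law uses only $\hat z_\sigma$. It differs from $\varphi_\sigma$ by at most $\varepsilon/|s_\sigma|$, so its values lie in $U_\sigma$ for small $\varepsilon$.

Under these laws, the term with index $\sigma$ in (3.2) equals $a_{(\sigma,[z_\sigma],[e])}$. Almost surely, then, $y_t\cdot z_t\in D_F$, where $F$ is the set of triples selected. The rounded observations $[z_\sigma]$, $\sigma\in S$, are therefore a.s. Borel functions of $z_t$. Let decision $t$ apply $\varphi_t$ to $z_t$ and these rounded observations, and leave the remaining laws unchanged.

The resulting control $u^\varepsilon$ belongs to $\mathcal U^t$. Continuity of the $\varphi_\tau$ and induction on $\tau$ give $u^\varepsilon_\tau\to u_\tau$ in probability as $\varepsilon\to0$. This proves (3.1). □

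By an *automorphism* we mean a bijection of $\Omega$ that is Borel in both directions and preserves $\lambda$.

Fix $\tau$ and a run of its elimination procedure. Let $\Delta_j$ solve (2.4) for $\sigma_j$ and $R_{j-1}$. With any control $u$ we associate the maps

$$\Phi_j(\xi,w)=\Big(\xi,\ w+\sum_{i\le j}\Delta_iu_{\sigma_i}(\xi,w)\Big),\qquad j=0,\dots,r.$$

They absorb the eliminated decisions into the noise.

**Proposition 3.3.** *Suppose $u_\pi$ is $\mathcal F(\hat z_\pi)$-measurable for every $\pi<\tau$. Then:*

(a) *$\mathcal F(\hat z_\tau)=\mathcal F(h_{M_\tau}\circ\Phi_r)$;*

(b) *each $\Phi_j$ agrees a.s. with an automorphism;*

(c) *$u_{\sigma_j}$ is $\mathcal F(h_{N_\tau}\circ\Phi_j)$-measurable for $j=1,\dots,r$.*

**Proof.** For $\pi\in R_j$, only decisions in $R_0$ enter $z_\pi$, and $K_{\pi\sigma_i}=H_\pi\Delta_i$ for $i\le j$. Hence

$$z_\pi=h_\pi\circ\Phi_j+\sum_{\sigma\in R_j,\ \sigma<\pi}K_{\pi\sigma}u_\sigma.\tag{3.3}$$

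We claim that

$$\mathcal F(z_R)=\mathcal F(h_R\circ\Phi_j)\quad\text{for }R=R_j\cap\{0,\dots,\pi\},\ \pi\in R_j.\tag{3.4}$$

Proceed through $\pi\in R_j$ in increasing order. Each $u_\sigma$ in (3.3) is a function of $z_{M_\sigma}$, and $M_\sigma\subset R_j\cap\{0,\dots,\sigma\}$ by (2.5). So the sum in (3.3) is measurable with respect to the common field obtained at the preceding step. Adjoining $z_\pi$ to that field has the same effect as adjoining $h_\pi\circ\Phi_j$. This proves (3.4), of which (a) is the case $j=r$, $\pi=\tau$.

Now let $R=R_{j-1}\cap\{0,\dots,\sigma_j\}$. By (2.5) and (3.4) there is a Borel function $g$ with

$$u_{\sigma_j}=g\circ h_R\circ\Phi_{j-1}\quad\text{a.s.}\tag{3.5}$$

For $\pi\in R$ we have $H_\pi\Delta_j=K_{\pi\sigma_j}=0$, because $\pi\le\sigma_j$. Thus $h_R$ is unchanged when $w$ moves along the range of $\Delta_j$. Consider
$$\Theta_j(\xi,w)=\big(\xi,\ w+\Delta_jg(h_R(\xi,w))\big).$$
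For fixed $\xi$, this map acts as a translation on each coset of that range. It preserves $\lambda$ by Fubini's theorem, and its inverse is obtained by replacing $g$ with $-g$. Since $\Phi_j=\Theta_j\circ\Phi_{j-1}$ a.s. and $\Phi_0$ is the identity, (b) follows.

The same invariance gives $h_R\circ\Phi_{j-1}=h_R\circ\Phi_j$, so (3.5) yields (c). □

**Proposition 3.4.** *Let $\Phi^\nu$ and $\Phi$ be automorphisms with $\Phi^\nu\to\Phi$ in probability, and let $h$ be a vector-valued Borel function on $\Omega$. If $v^\nu$ is $\mathcal F(h\circ\Phi^\nu)$-measurable and $v^\nu\to v$ in probability, then $v$ is $\mathcal F(h\circ\Phi)$-measurable.*

**Proof.** Compose all random variables with $\Phi^{-1}$ and replace $\Pr$ by its image under $\Phi$. That image still has a density with respect to $\lambda$. We may therefore assume that $\Phi$ is the identity. Denote the density by $\gamma$.

We first show that for every real Borel function $\psi$,

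$$\psi\circ\Phi^\nu\to\psi\quad\text{in probability}.\tag{3.6}$$

Since $\lambda$ is locally finite, Lusin's theorem gives a continuous function equal to $\psi$ outside a set $B$ with $\lambda(B)<\eta$. The sets $(\Phi^\nu)^{-1}(B)$ also have $\lambda$-measure less than $\eta$. By absolute continuity, their probabilities and that of $B$ tend to zero with $\eta$, uniformly in $\nu$. As (3.6) holds for continuous functions, it holds for $\psi$.

The image $\Pr^\nu$ of $\Pr$ under $\Phi^\nu$ has density $\gamma\circ(\Phi^\nu)^{-1}$. Both $\gamma$ and $\gamma\circ\Phi^\nu$ have integral one, so

$$\int|\gamma\circ(\Phi^\nu)^{-1}-\gamma|\,d\lambda=\int|\gamma-\gamma\circ\Phi^\nu|\,d\lambda=2E\Big\{\Big(1-\frac{\gamma\circ\Phi^\nu}{\gamma}\Big)_+\Big\}.$$

The right side tends to zero by (3.6) and bounded convergence. Thus $\Pr^\nu\to\Pr$ in total variation.

Write $v^\nu=g^\nu\circ h\circ\Phi^\nu$ a.s. By (3.6), $v^\nu-v\circ\Phi^\nu\to0$ in probability. This says that $\Pr^\nu(|g^\nu\circ h-v|>\varepsilon)\to0$ for every $\varepsilon>0$. The same then holds with $\Pr$ in place of $\Pr^\nu$. A subsequence of $g^\nu\circ h$ converges to $v$ a.s., so $v$ is $\mathcal F(h)$-measurable. □

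**Theorem 3.5.** *For every pattern (2.1) with noise satisfying* (N),

$$\operatorname{cl}\mathcal U=\hat{\mathcal U}.$$

*That is, a control is a mean-square limit of feedback controls if and only if each $u_\tau$ is a.s. a Borel function of the observations $z_\sigma$, $\sigma\in M_\tau$, that this control produces. The infimum in $(\mathcal P_{\rm fb})$ is the same for the given pattern and for the completed pattern.*

**Proof.** We have $\mathcal U\subset\hat{\mathcal U}\subset\operatorname{cl}\mathcal U$, the second inclusion by Proposition 3.2 with $U_\tau=\mathbb R^{k_\tau}$. It remains to show that $\hat{\mathcal U}$ is closed.

Let $u^\nu\in\hat{\mathcal U}$ converge to $u$. Assume inductively that $u_\pi$ is $\mathcal F(\hat z_\pi)$-measurable for all $\pi<\tau$. Proposition 3.3 then applies to $u$ and to each $u^\nu$. The associated maps $\Phi_r^\nu$ and $\Phi_r$ agree a.s. with automorphisms, and $\Phi^\nu_r\to\Phi_r$ in probability by their definition.

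By Proposition 3.3(a), $u^\nu_\tau$ is $\mathcal F(h_{M_\tau}\circ\Phi_r^\nu)$-measurable. Proposition 3.4 shows that $u_\tau$ is measurable with respect to $\mathcal F(h_{M_\tau}\circ\Phi_r)=\mathcal F(\hat z_\tau)$. This completes the induction.

The assertion about infima follows from Proposition 3.2 and the continuity of $f$. □

The approximating laws oscillate finely, but for a fixed tolerance they do not need exact measurements. The completed pattern also describes the limit of increasingly accurate sensors.

**Corollary 3.6.** *Let $f(u)=E\{F(\omega,u)\}$, where $F$ is measurable, continuous in $u$, and bounded in absolute value by $\alpha(\omega)+c|u|^2$ with $\alpha$ integrable. Suppose decision $\tau$ must use $z_\tau+\delta e_\tau$, where $(e_0,\dots,e_T)$ is independent of $\omega$. As $\delta\to0$, the infimum of the perturbed problem tends to the infimum for the completed pattern.*

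**Proof.** Take feasible laws for the perturbed problem. For almost every fixed value of $e$ they define a feasible control for $(\mathcal P_{\rm fb})$. By Fubini's theorem, the perturbed infimum is at least $\inf(\mathcal P_{\rm fb})$.

Conversely, $\inf(\mathcal P_{\rm fb})$ can be approached with bounded continuous laws by Proposition 3.2. For such laws the perturbed cost converges to the unperturbed cost by dominated convergence. Now apply Theorem 3.5. □

## 4. Convexity and Fixed Information Fields

The natural candidates for control-independent fields are
$$\mathcal G_\tau=\mathcal F(h_{N_\tau}).$$
Let $\mathcal U_{\rm fix}$ be the closed linear space of controls for which each $u_\tau$ is $\mathcal G_\tau$-measurable. Let $(\mathcal P_{\rm fix})$ be the problem $(\mathcal P_{\rm fb})$ with $\mathcal U_{\rm fix}$ in place of $\mathcal U$. Its information structure is of the kind used in [1]. We first show that no closed convex relaxation of $\mathcal U$ is tighter.

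**Proposition 4.1.** *The closed convex hull of $\mathcal U$ is $\mathcal U_{\rm fix}$.*

**Proof.** Since $N_\sigma\subset N_\tau$ when $K_{\tau\sigma}\ne0$, induction gives $\mathcal U\subset\mathcal U_{\rm fix}$. If the closed convex hull were smaller, separation would give a nonzero $p\in\mathcal U_{\rm fix}$ with $E\{p\cdot u\}$ bounded above on $\mathcal U$. Let $\tau$ be the last index with $p_\tau\ne0$.

Fix bounded laws before $\tau$. Scaling the law at $\tau$ shows that $E\{p_\tau\cdot\varphi(z_\tau)\}=0$ for every bounded Borel $\varphi$. Hence

$$E\{p_\tau\exp(i\,y_\tau\cdot z_\tau)\}=0\quad\text{for all }y_\tau.\tag{4.1}$$

By truncation and dominated convergence, (4.1) also holds when the earlier laws are linear.

Among the vectors $y$ vanishing outside $N_\tau$, those with $s_\sigma(y)\ne0$ for all $\sigma\in N_\tau\setminus\{\tau\}$ are dense. For such a $y$, use at these indices the linear laws
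$$u_\sigma=(y_\sigma\cdot z_\sigma)\,s_\sigma(y)/|s_\sigma(y)|^2.$$
Then (2.2) reduces to $y_\tau\cdot z_\tau=y_{N_\tau}\cdot h_{N_\tau}$. By (4.1) and continuity, $E\{p_\tau\exp(i\,y_{N_\tau}\cdot h_{N_\tau})\}=0$ for all $y$. Uniqueness of Fourier transforms gives $E\{p_\tau\mid\mathcal G_\tau\}=0$. Thus $p_\tau=0$, a contradiction. □

We shall use the following fact. If $w$ has a density, then for matrices $F$ and $H$,

$$Fw\text{ is }\mathcal F(Hw)\text{-measurable}\iff\ker H\subset\ker F.\tag{4.2}$$

Sufficiency is clear. For necessity, suppose $H\bar w=0$ and $F\bar w\ne0$. Any set $\{w\mid Fw=g(Hw)\}$ with $g$ Borel meets each line parallel to $\bar w$ at most once, so it is Lebesgue-null.

**Theorem 4.2.** *If the noise consists of $\xi$ alone ($n=0$), then $\operatorname{cl}\mathcal U=\mathcal U_{\rm fix}$ for every pattern. If it consists of $w$ alone ($d=0$), the following are equivalent:*

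(a) *$\operatorname{cl}\mathcal U$ is convex;*

(b) *$\operatorname{cl}\mathcal U$ is the set of controls whose components are measurable with respect to some fixed fields;*

(c) *$\operatorname{cl}\mathcal U=\mathcal U_{\rm fix}$;*

(d) *$\operatorname{rank}H_{M_\tau}=\operatorname{rank}H_{N_\tau}$ for every $\tau$.*

*Whenever* (c) *holds, $(\mathcal P_{\rm fb})$ and $(\mathcal P_{\rm fix})$ have the same infimum.*

**Proof.** Let $d=0$. The implications (c)⇒(b)⇒(a) are immediate, and (a)⇒(c) follows from Proposition 4.1.

Suppose (d) fails at $\tau$. Choose a row $a$ of $H_{N_\tau}$ outside the row space of $H_{M_\tau}$. Let one coordinate of $u_\tau$ be $\arctan(a\cdot w)$, and let all other coordinates of $u$ vanish. Then $u\in\mathcal U_{\rm fix}$ and $\hat z_\tau=H_{M_\tau}w$. By (4.2), $u\notin\hat{\mathcal U}$. So (c) fails by Theorem 3.5.

Suppose (d) holds, and let $u\in\mathcal U_{\rm fix}$. Assume inductively that $u_\pi$ is $\mathcal F(\hat z_\pi)$-measurable for $\pi<\tau$, and put $\mathcal H_j=\mathcal F(h_{N_\tau}\circ\Phi_j)$. By (d), $h_{N_\tau}$ is a linear function of $h_{M_\tau}$ on all of $\Omega$. Proposition 3.3(a) therefore gives $\mathcal H_r=\mathcal F(\hat z_\tau)$. Moreover,
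$$h_{N_\tau}\circ\Phi_{j-1}=h_{N_\tau}\circ\Phi_j-H_{N_\tau}\Delta_ju_{\sigma_j},$$
so $\mathcal H_{j-1}\subset\mathcal H_j$ by Proposition 3.3(c). Hence $\mathcal G_\tau=\mathcal H_0\subset\mathcal F(\hat z_\tau)$, which completes the induction. Thus $\mathcal U_{\rm fix}\subset\hat{\mathcal U}$, and (c) follows.

If $n=0$, the definition of $N_\tau$ shows that no element of $N_\tau\setminus\{\tau\}$ is masked in $N_\tau$. Then $M_\tau=N_\tau$, and the preceding argument applies with $r=0$.

The last assertion follows from Theorem 3.5. □

For Gaussian noise, the difference between the two cases is already visible in ordinary quadratic problems.

**Theorem 4.3.** *Let $d=0$, let $w$ be standard Gaussian, and let there be no constraints. Take*
$$f(u)=E\{u\cdot Cw+\tfrac12u\cdot Pu\},$$
*with $P$ a fixed symmetric positive definite matrix. If condition* (d) *of Theorem 4.2 holds, then $\inf(\mathcal P_{\rm fb})=\min(\mathcal P_{\rm fix})$ for every matrix $C$, and this value is obtained by solving linear equations. If it fails, then $\inf(\mathcal P_{\rm fb})>\min(\mathcal P_{\rm fix})$ for Lebesgue-almost every $C$.*

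**Proof.** We begin with Radner's argument [16]. Let $\mathcal L$ be the space of matrices $F=(F_\tau)$ such that the rows of each $F_\tau$ lie in the row space of $H_{N_\tau}$. Let $F(C)$ minimize $f(Fw)$ over $\mathcal L$. The map $C\mapsto F(C)$ is linear, and it is onto $\mathcal L$ because $C=-PF$ has minimizer $F$.

At $F=F(C)$, the rows of $(C+PF)_\tau$ are orthogonal to those of $H_{N_\tau}$. So $(C+PF)_\tau w$ has mean zero and is independent of $\mathcal G_\tau$. With $\bar u=F(C)w$, it follows that
$$f(u)=f(\bar u)+\tfrac12E\{(u-\bar u)\cdot P(u-\bar u)\}\quad\text{for }u\in\mathcal U_{\rm fix}.$$
The two optimal values therefore agree exactly when $\bar u\in\operatorname{cl}\mathcal U$. This proves the first assertion.

Suppose (d) fails at $\tau$, and let $F\in\mathcal L$ satisfy $Fw\in\operatorname{cl}\mathcal U$. By Theorem 3.5, Proposition 3.3(a) and (4.2), the rows of $F_\tau$ lie in the row space of
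$$H_{M_\tau}\Big(I+\sum_j\Delta_jF_{\sigma_j}\Big).$$
That space depends only on $F_0,\dots,F_{\tau-1}$, and its dimension is less than $\operatorname{rank}H_{N_\tau}$. By Fubini's theorem, the closed set of such $F$ is null in $\mathcal L$. Its inverse image under the surjection $C\mapsto F(C)$ is null as well. □

Some examples show how the rank condition differs from partial nestedness. In all of them $d=0$.

*Separate sensor errors.* Suppose each $z_\tau$ is a sublist of one list of scalar measurements whose noise coefficient rows are linearly independent. Then (2.4) can be solved for the whole list at once, so $M_\tau=\{\tau\}$ and $\mathcal U$ is closed. Condition (d) says that $z_\tau$ contains $z_\sigma$ for every $\sigma\in N_\tau$. In this class, which includes Witsenhausen's example, partial nestedness is necessary as well as sufficient for convexity.

*Crossed disturbances.* Let $w$ be standard Gaussian in $\mathbb R^4$, and let
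$$z_0=(w_2,w_3),\qquad z_1=(w_1,w_4),\qquad z_2=(u_0+w_1,\ u_1+w_2).$$
Each of the first two controls is received through noise independent of everything its controller knows. Nevertheless the multipliers $y_0=y_1=(-1,0)$ and $y_2=(1,1)$ make $\{0,1\}$ transparent to $2$. The closure is convex, and the last controller can be treated as knowing all of $w$. If $u_1$ is deleted from $z_2$, then $0$ becomes masked and convexity is lost.

*Memoryless stations.* Consider
$$x_t=Ax_{t-1}+\sum_jB_ju_{j,t-1}+Ww_t,\qquad x_0=w_0,$$
where station $i$ bases $u_{i,t}$ on $C_ix_t$ alone. Assume that $\bigcap_i\ker C_i=\{0\}$, and that for all $i,j$ the range of $C_iB_j$ is not contained in the range of $C_iW$. For each $i$, choose $\eta$ with $W^*C_i^*\eta=0$ and $B_j^*C_i^*\eta\ne0$ for all $j$. Then
$$\eta\cdot C_ix_t=\eta\cdot C_iAx_{t-1}+\sum_j(B_j^*C_i^*\eta)\cdot u_{j,t-1}.$$
The first term on the right is a linear function of the observations made at time $t-1$. Comparison with (2.2) shows that the decisions at time $t-1$ form a set transparent to $(i,t)$. By (2.5), the completed pattern gives each station all observations from earlier times, so (d) holds. Memoryless feedback without communication thus has the same infimum as the one-step-delay sharing pattern, whose Gaussian quadratic case was solved in [11].

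## 5. Comparison of Information Patterns

Theorem 3.5 also permits the comparison of patterns that are not convex. In this section $d=0$ and $E|w|^2<\infty$. Let $z$ and $z'$ be two patterns with the same noise and the same control dimensions, and let $\mathcal U$ and $\mathcal U'$ be their sets of feedback controls.

Regard each observation as a linear function of the finite-dimensional vector $(w,u)$. For a given $\tau$, start with the subspace $Z=\ker z_\tau$. As long as there is a $\sigma<\tau$ such that $z'_\sigma$ vanishes on $Z$ but $u_\sigma$ does not, replace $Z$ by $Z\cap\ker u_\sigma$. Each replacement lowers the dimension. We say that $z$ *subsumes* $z'$ if, for every $\tau$, the function $z'_\tau$ vanishes on the final subspace $Z$.

**Proposition 5.1.** *If $z$ subsumes $z'$, then $\mathcal U'\subset\mathcal U$. Otherwise $\mathcal U'\setminus\mathcal U$ contains a linear control $u=Fw$.*

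**Proof.** Let $u\in\mathcal U'$. At each stage of the procedure, every linear form vanishing on $Z$ is $\mathcal F(z_\tau)$-measurable when evaluated at $(w,u(w))$. This is true initially. It persists because measurability of $z'_\sigma$ implies that of $u_\sigma$. If $z'_\tau$ vanishes on the final $Z$, then $z'_\tau$, and hence $u_\tau$, is $\mathcal F(z_\tau)$-measurable. This proves the first assertion.

Suppose instead that $z'_\tau$ does not vanish on the final $Z$. Choose $(\bar w,\bar u)\in Z$ at which $z'_\sigma\ne0$ for every $\sigma\le\tau$ such that $z'_\sigma$ is not identically zero on $Z$. For the other $\sigma<\tau$ we have $\bar u_\sigma=0$, because the procedure has stopped. There are therefore matrices $X_\sigma$ with
$$X_\sigma z'_\sigma(\bar w,\bar u)=\bar u_\sigma\quad(\sigma<\tau),\qquad X_\tau z'_\tau(\bar w,\bar u)\ne0.$$

Use these as laws in the pattern $z'$, with zero laws after $\tau$. They generate a control $Fw\in\mathcal U'$. Induction gives $F_\sigma\bar w=\bar u_\sigma$ for $\sigma<\tau$, and $F_\tau\bar w\ne0$. Under this control, $z_\tau$ is a linear function of $w$ that vanishes at $\bar w$. By (4.2), $Fw\notin\mathcal U$. □

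**Theorem 5.2.** *For noise with a density and finite second moments, the following are equivalent:*

(a) *$\inf_{\mathcal U}f\le\inf_{\mathcal U'}f$ for every continuous $f$ on $L^2$;*

(b) *the same inequality holds for every cost $f(u)=E|u-Fw|^2$;*

(c) *the completed pattern $\hat z$ subsumes $z'$.*

*Furthermore, $\mathcal U$ is closed if and only if $z$ subsumes $\hat z$. When it is not closed, some cost of the form in* (b) *has no minimizer in $\mathcal U$.*

**Proof.** Under (c), Proposition 5.1 and Theorem 3.5 give $\mathcal U'\subset\operatorname{cl}\mathcal U$. This implies (a), and (a) implies (b). If (c) fails, there is a control $Fw\in\mathcal U'\setminus\operatorname{cl}\mathcal U$, and this $F$ violates (b).

For the remaining assertions, apply Proposition 5.1 with $z'=\hat z$. If $Fw\in\hat{\mathcal U}\setminus\mathcal U$, then $E|u-Fw|^2$ has infimum zero on $\mathcal U$, and the infimum is not attained. □

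For rational matrices all these tests take polynomial time. In particular, one can decide whether an added sensor or communication link lowers the infimum for some continuous cost, without solving any control problem.

## 6. Finite Probability Spaces

We now drop (N) and let $\Omega$ be a finite set of scenarios with positive probabilities, as in [1]. Both $h_\tau$ and $K_{\tau\sigma}$ may depend arbitrarily on $\omega$. A control is a finite-dimensional vector $u=(u_{\omega\tau})$, and each $z_{\omega\tau}$ is affine in $u$. The feedback requirement reads

$$z_{\omega\tau}=z_{\omega'\tau}\ \Longrightarrow\ u_{\omega\tau}=u_{\omega'\tau}\quad\text{for all }\omega,\omega',\tau.\tag{6.1}$$

We impose it on an arbitrary generalized linear-quadratic program in this vector:

$$(\mathcal P_{\rm fin})\qquad\text{minimize }f(u)=p\cdot u+\tfrac12u\cdot Pu+\rho_{V,Q}(q-Du)\text{ over }u\in U\text{ satisfying (6.1)}.$$

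Here $U$ and $V$ are nonempty polyhedra, and $P$ and $Q$ are symmetric positive semidefinite. The function $\rho_{V,Q}$ may take the value $\infty$. Hard constraints on states and controls are thus allowed, with no interiority assumption.

The set $C_0=\{u\in U\mid f(u)<\infty\}$ is polyhedral, and $f$ is continuous relative to it [17, 10.21 and 11.18]. The conditions (6.1) are Horn clauses in linear equations. The procedure below adapts the known satisfiability method for such clauses [18].

**Theorem 6.1.** *If $(\mathcal P_{\rm fin})$ is feasible, there are fields $\mathcal G_\tau$ such that the closure of its feasible set is*
$$C=\{u\in C_0\mid u_\tau\text{ is }\mathcal G_\tau\text{-measurable for all }\tau\}.$$
*On a relatively open dense subset of $C$, each $z_\tau$ generates exactly $\mathcal G_\tau$. The infimum in $(\mathcal P_{\rm fin})$ equals $\inf_Cf$.*

*Suppose the data are rational, the scenarios are listed explicitly, and the polyhedra are given by inequalities. Then feasibility, the fields, the infimum, and whether it is attained can all be determined in polynomial time.*

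**Proof.** Given a nonempty $C_j$, call $\omega$ and $\omega'$ equivalent at $\tau$ if $z_{\omega\tau}=z_{\omega'\tau}$ identically on $C_j$. Let $\mathcal G^j_\tau$ be the field whose atoms are the equivalence classes, and put
$$C_{j+1}=\{u\in C_0\mid u_\tau\text{ is }\mathcal G^j_\tau\text{-measurable for all }\tau\}.$$
By induction, the sets and the fields decrease with $j$, and every feasible control of $(\mathcal P_{\rm fin})$ lies in every $C_j$. The fields can change at most $(T+1)|\Omega|$ times. So we reach either an empty set, which proves infeasibility, or a nonempty set $C=C_j=C_{j+1}$.

In the second case put $\mathcal G_\tau=\mathcal G^j_\tau$. For inequivalent $\omega,\omega'$, the equation $z_{\omega\tau}=z_{\omega'\tau}$ defines an affine set that does not contain the convex set $C$. Its intersection with $C$ is closed and nowhere dense in $C$. Outside these finitely many sets, each $z_\tau$ generates $\mathcal G_\tau$, and therefore (6.1) holds. This proves the assertions about the closure and the fields. The assertion about the infimum follows from the continuity of $f$ on $C_0$.

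For the complexity statement, write $V=\{v\mid Av\le b\}$. Quadratic programming duality gives
$$\rho_{V,Q}(r)=\min\{b\cdot s+\tfrac12t\cdot Qt\mid A^*s+Qt=r,\ s\ge0\},$$
with the value $\infty$ when the constraints are inconsistent. Hence each $C_j$ is the projection of an explicit polyhedron of polynomial size. Linear programming decides whether it is empty and whether a given affine function vanishes on it. Minimizing $f$ over $C$ is a convex quadratic program, which is solvable exactly in polynomial time [19].

If its value is $-\infty$, nothing is attained. Otherwise write its objective as $c\cdot x+\frac12x\cdot Mx$, and let $\bar x$ be the computed solution. The optimal set is cut out of the feasible polyhedron by $Mx=M\bar x$ and $c\cdot x=c\cdot\bar x$. Running the procedure again, with the projection of this set in place of $C_0$, decides whether some optimal point satisfies (6.1). □

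The discrete Witsenhausen problem is NP-hard to solve [20] and even to approximate [21], but in both results the controls are restricted to integers. Theorem 6.1 shows that with real controls the infimum can be computed in polynomial time, whatever the number of controllers.

Measurability constraints are linear equations, so minimizing $f$ over $C$ is again a generalized linear-quadratic program, to which the duality in [1, Theorem 2.1] applies. On finite probability spaces, fixed fields therefore capture every feasible problem $(\mathcal P_{\rm fin})$ up to closure. For nonrandom matrices and noise with a density, they describe the closure of the feedback controls exactly when the rank condition of Theorem 4.2 holds.
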